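# Outlier-robust identification of an FIR system of order $n$ takes $\Theta(n\log n)$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long an experiment must be for a finite impulse response system to be identified under bounded noise and a fixed fraction of arbitrary outliers. With $m$ inputs and $n$ lags, the minimal length is of order $n(m+\ln n)$, for every outlier fraction strictly between $0$ and $1/2$. The lower bound holds for every power-limited input and every estimator. For a single input, linear length would suffice without the outliers, without the bounded noise, or without the shift structure of the regressors. The upper bound is attained by the maximum correntropy estimator, and rests on a uniform law of large numbers for arbitrary bounded or Gaussian white inputs. Gaussian and binary inputs are treated as special cases.

## 1. Introduction

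No estimator can reject outliers unless the regression data are rich enough. Bako [1] quantified this for the maximum correntropy estimator (MCE) [10]. He introduced a richness measure $\rho_\alpha(X)$, which is more demanding than persistence of excitation, and bounded the estimation error in terms of it. His experiments on finite impulse response (FIR) systems suggest that richness grows with the ratio $N/n$ of the record length to the order. In identification, however, the user chooses only an input signal, and the regressors are its shifts. It remains to know which inputs produce rich data, and how soon.

**Contribution.** We answer three questions.

- *Can a well-designed input give a robust experiment of length $O(n)$?* No. If $N=o(n\ln n)$, then for every input some system of unit norm has a negligible response at almost all instants (Theorem 1). Every estimator then amplifies the noise by a factor that tends to infinity.
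- *Is length $O(n\ln n)$ enough?* Yes. At that length the MCE tolerates any outlier fraction below $1/2$, with an error bound independent of $n$ (Theorem 6). This determines the minimal length up to constants (Theorem 7).
- *Which inputs achieve this?* Every atomless bounded white noise does, and so does Gaussian white noise. Random binary signals reach the fraction $1/4$, which is the limit for binary inputs. A full period of a maximal-length pseudo-random binary sequence must be polynomially longer.

For unstructured Gaussian regressors, the least absolute deviation (LAD) estimator corrects a constant fraction of outliers from linearly many samples [2], up to the threshold $0.239$ [5, 7]. Xu, Bai and Cho [15] proved error correction for Gaussian FIR regressors of fixed order as $N\to\infty$. Kim and Lavaei [9] study LAD estimation of Markov parameters under attacks. Lower bounds valid for all inputs are known for worst-case identification in the $\ell_1$ norm, without outliers [4, 12].

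The closest predecessor of our upper bound is due to Cherapanamjeri and Nelson [3]. They prove a uniform law for $O(\log^5 n)$ stacked Hadamard transforms with Gaussian diagonals, and show that this ensemble needs order $\log n$ of them. Random Toeplitz matrices of fixed aspect ratio are also known to be ill conditioned [11]. These obstructions concern particular random matrices. Ours applies to every input, including those with $XX^\top=NI$. Its nearest relative is Bourgain's observation, reported in [6], that a dense set of Walsh functions contains a large coset and hence spans a concentrated function.

**Outline.** Section 2 states the problem. Section 3 studies the informativity of FIR data. Section 4 derives the main results and the special cases, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $\mathrm e(x)=e^{2\pi\mathrm ix}$. The letters $c,C$ denote positive absolute constants that may change from line to line; subscripts indicate dependence on parameters. $\mathcal N$ is the standard Gaussian law, and $\Phi$ is its distribution function on $\mathbb R$. A complex array is *standard Gaussian* if the real and imaginary parts of its entries are independent with law $\mathcal N$. For laws on $\mathbb R$, $W(\mu,\mu')$ is the supremum of $\int f\,d(\mu-\mu')$ over $1$-Lipschitz $f$. It equals the $L^1$ distance between their distribution functions.

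## 2. Robust identification problem

### 2.1 The data-generating system

Consider a system with input $u_t\in\mathbb R^m$ and $d=mn$ parameters,
$$
y_t=x_t^\top\theta^o+v_t,\qquad x_t=[\,u_t^\top\ \cdots\ u_{t-n+1}^\top\,]^\top,\qquad t=1,\dots,N,
$$
and let $X=[x_1\ \cdots\ x_N]$. The noise is *$(\beta,\varepsilon)$-admissible* if $|v_t|>\varepsilon$ for at most $\beta N$ indices. It is otherwise arbitrary and may depend on the input. The input is *power-limited* if $\sum_t\|x_t\|^2\le Nd$. This holds in particular when all its entries lie in $[-1,1]$.

An experiment is *$(\beta,K)$-robust* if some estimator satisfies
$$
\|\hat\theta-\theta^o\|\le K\varepsilon
$$
for all $\theta^o$ and all admissible noises. By scaling, this property does not depend on $\varepsilon>0$.

**Problem.** Find the least length $N^\star=N^\star(m,n,\beta,K)$ of a $(\beta,K)$-robust experiment with a power-limited input.

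For $m=1$, each type of noise alone is handled at linear length. If $\beta=0$, the impulse $u_1=\sqrt n$ gives $X=\sqrt nI$, so $N=n$ suffices with $K=1$. If $\varepsilon=0$, take $u_t$ proportional to $\sum_{i=1}^n i^t$. Any $n$ regressors are then linearly independent, because generalized Vandermonde matrices are nonsingular. Hence $\theta^o$ is determined exactly when $(1-2\beta)N\ge n$.

### 2.2 Maximum correntropy estimation

For $p\ge1$ and $\gamma>0$, the MCE is the set of maximizers of
$$
\widehat V(\theta)=\frac1N\sum_{t=1}^N\exp\big(-\gamma|y_t-x_t^\top\theta|^p\big).
$$
The Laplacian and Gaussian kernels correspond to $p=1$ and $p=2$. For nonzero regressors, the richness measure of [1] is
$$
\rho_\alpha(X)=\min_{\|\eta\|=1}\frac1N\big|\{t:\ |x_t^\top\eta|\ge\alpha\|x_t\|\}\big| .
$$
The natural scale of $\alpha$ is $1/\sqrt d$, the typical cosine between two directions of $\mathbb R^d$.

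## 3. Data informativity

### 3.1 An obstruction for all inputs

**Theorem 1.** *Let $n\ge2$. For every input and all weights $c_t\ge0$, there is a unit vector $\eta\in\mathbb R^d$ such that*
$$
\sum_{t=1}^Nc_t|x_t^\top\eta|\le C\Big(\frac N{n\ln n}\Big)^{1/9}\sum_{t=1}^Nc_t\frac{\|x_t\|}{\sqrt d}. \tag{1}
$$
*In particular, if all $x_t\neq0$, then $\rho_{a/\sqrt d}(X)\le (C/a)\,(N/(n\ln n))^{1/9}$ for all $a>0$.*

The idea is as follows. The response of a narrow-band filter is a carrier times a slowly varying envelope, and the envelope has only about $N/n$ degrees of freedom. If $N/n$ is much smaller than $\ln n$, many frequencies must share nearly the same envelope. Suitably chosen carriers with a common envelope can be made to interfere destructively at most instants.

The carriers are selected by the classical cube lemma of Hilbert and Szemerédi [13], whose proof we recall.

**Lemma 2.** *Let $\Omega$ be a subset of density $q$ in a finite abelian group $H$, with $q^{2^r}|H|>3^r$. There exist $j_0,\dots,j_r\in H$ such that the elements*
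$$
j(\epsilon)=j_0+\epsilon_1j_1+\dots+\epsilon_rj_r,\qquad \epsilon\in\{0,1\}^r,
$$
*are distinct and belong to $\Omega$.*

**Proof.** Draw the $j_i$ independently and uniformly. Put $\Omega_0=\Omega$ and $\Omega_i=\Omega_{i-1}\cap(\Omega_{i-1}-j_i)$. Given $\Omega_{i-1}$, the mean density of $\Omega_i$ is the square of the density of $\Omega_{i-1}$. By Jensen's inequality, $j_0\in\Omega_r$ with probability at least $q^{2^r}$, and in that case all $j(\epsilon)$ lie in $\Omega$. Two of them coincide only if a nontrivial combination of $j_1,\dots,j_r$ with coefficients in $\{-1,0,1\}$ vanishes. This has probability at most $3^r/|H|$. ∎

**Proof of Theorem 1.** Let $x_t^{(i)}$ be the part of $x_t$ coming from input channel $i$. Since $\frac1m\sum_i\|x_t^{(i)}\|\le\|x_t\|/\sqrt m$, restricting $\eta$ to a suitable channel reduces the claim to $m=1$.

Put $\Lambda=n\ln n/N$ and $S=\sum_tc_t\|x_t\|$. We may assume $S>0$. We may also assume $N\ge n$, since otherwise $X^\top$ has a kernel. Some coordinate vector makes the left side of (1) at most $S/\sqrt n$. Hence we may assume that $\Lambda$, and therefore $n$, exceeds a large absolute constant.

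Set $w_t=c_t\|x_t\|/S$ and $\|A\|_w^2=\sum_tw_t|A(t)|^2$. Let $h=\lfloor n/3\rfloor$, and let $\delta\in(0,1)$ be chosen below.

*Step 1: envelopes.* Split $\{1,\dots,N\}$ into $\lceil N/h\rceil$ intervals of at most $h$ points. For $t$ in such an interval $[t_0,t_1]$, put
$$
\nu_t^2=\sum_{s=t_0-2h+1}^{t_1-h}u_s^2 .
$$
All indices in this sum lie in $[t-n+1,t]$, so $\nu_t\le\|x_t\|$. Define $b_t\in\mathbb R^{\mathbb Z_h}$ by
$$
b_t(s\bmod h)=u_s/\nu_t\qquad(t-2h<s\le t-h),
$$
with $b_t=0$ if $\nu_t=0$. Then $\|b_t\|\le1$.

For $j\in\mathbb Z_h$, let $\chi_j\in\mathbb C^n$ have entry $h^{-1/2}\mathrm e(jk/h)$ at each lag $h\le k<2h$, and zero elsewhere. These vectors are orthonormal, and
$$
x_t^\top\chi_j=\frac{\nu_t}{\sqrt h}\,\mathrm e(jt/h)A_j(t),\qquad A_j(t)=\sum_{s\in\mathbb Z_h}b_t(s)\,\mathrm e(-js/h). \tag{2}
$$

Within $[t_0,t_1]$, the increment $b_t-b_{t-1}$ is supported on the single coordinate $t\bmod h$, so the increments are orthogonal. Thus $\varphi(t)=\|b_t-b_{t_0}\|^2\in[0,4]$ is nondecreasing and $\|b_t-b_{t'}\|^2=|\varphi(t)-\varphi(t')|$. Subdivide each interval according to the value of $\lfloor\varphi(t)/\delta^2\rfloor$. This gives
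$$
R\le CN/(n\delta^2)
$$
pieces in total, and $\|b_t-b_{t'}\|\le\delta$ within each piece. Let $\bar A_j$ be constant on each piece, equal to the value of $A_j$ at its first point. Parseval's identity gives
$$
\frac1h\sum_j\|\bar A_j\|_w^2\le1,\qquad \frac1h\sum_j\|A_j-\bar A_j\|_w^2\le\delta^2 .
$$

*Step 2: a common envelope.* By Markov's inequality, at least half of the $j$ satisfy both $\|\bar A_j\|_w\le2$ and $\|A_j-\bar A_j\|_w\le2\delta$. The piecewise constant functions form a space of real dimension $2R$. Its ball of radius $2$ is covered by at most $(5/\delta)^{2R}$ balls of radius $\delta$ centered in it. Hence there are a function $A_*$ and a set $\Omega\subset\mathbb Z_h$ of density $q\ge\frac12(\delta/5)^{2R}$ such that
$$
\|A_*\|_w\le2,\qquad \|A_j-A_*\|_w\le3\delta\quad(j\in\Omega). \tag{3}
$$

*Step 3: a cube of frequencies.* Let $\lambda=2\sqrt2/\pi$ and $\delta=\lambda^r$ with $r\ge 1$. Since $2\lambda^{-2}=\pi^2/4<5/2$, there is an absolute constant $C_1$ with
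$$
2^r\ln(1/q)+r\ln3\le C\,\frac Nn\,(r+1)\Big(\frac{\pi^2}4\Big)^r\le C_1\frac Nn\Big(\frac52\Big)^r .
$$
Take the largest $r$ such that $C_1(5/2)^r\le\Lambda/2$. The right side is then at most $\frac12\ln n<\ln h$, so Lemma 2 gives a cube $\{j(\epsilon)\}\subset\Omega$. Since $\lambda^9<2/5$, we also have $\lambda^r\le C\Lambda^{-1/9}$.

*Step 4: interference.* Let $\zeta_1,\dots,\zeta_r$ be independent and uniform on the unit circle, and write $\zeta^\epsilon=\prod_i\zeta_i^{\epsilon_i}$. The vector
$$
\xi=2^{-r/2}\sum_\epsilon\zeta^\epsilon\chi_{j(\epsilon)}
$$
has norm one. By (2), $x_t^\top\xi=\nu_th^{-1/2}(B(t)+E(t))$, where
$$
B(t)=\mathrm e(j_0t/h)A_*(t)\prod_{i=1}^r\frac{1+\zeta_i\mathrm e(j_it/h)}{\sqrt2},
$$
$$
E(t)=2^{-r/2}\sum_\epsilon\zeta^\epsilon\,\mathrm e(j(\epsilon)t/h)\big(A_{j(\epsilon)}(t)-A_*(t)\big).
$$
The first expression contains a Riesz product. As $\mathbb E|1+\zeta_i|=4/\pi$, it satisfies $\mathbb E|B(t)|=\lambda^r|A_*(t)|$. The monomials $\zeta^\epsilon$ are orthonormal, so (3) gives $\mathbb E\|E\|_w^2\le9\delta^2$. Using $\nu_t\le\|x_t\|$ and $\sum_tw_t=1$, we obtain
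$$
\mathbb E\sum_tc_t|x_t^\top\xi|\le\frac S{\sqrt h}(2\lambda^r+3\delta)\le C\Lambda^{-1/9}\frac S{\sqrt n}.
$$
Fix phases for which this bound holds. The real part or the imaginary part of $\xi$ has norm at least $1/\sqrt2$. Since $x_t$ is real, normalizing that part proves (1).

The bound on $\rho$ follows from Markov's inequality with $c_t=1/\|x_t\|$. ∎

**Remark.** Take $m=1$. Averaging over the sphere gives $\max_{\|\eta\|=1}\|X^\top\eta\|_1\ge c\sum_t\|x_t\|/\sqrt n$. Hence every Toeplitz map from $\ell_2^n$ to $\ell_1^N$ has distortion at least $c(n\ln n/N)^{1/9}$. The bounded-distortion embeddings with $N=O(n)$ given by Kashin's theorem [8] can therefore not be Toeplitz.

### 3.2 White inputs

Call the input *white* if its scalar entries are independent copies of a nonconstant centered variable $U$ that is either bounded or standard Gaussian. Let $\mu_\eta$ be the empirical law of $x_1^\top\eta,\dots,x_N^\top\eta$, and let $\bar\mu_\eta$ be the law of $x_1^\top\eta$.

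**Theorem 3.** *For a white input and $\delta\in(0,1)$, if $N\ge C_{U,\delta}\,n(m+\ln n)$, then with probability at least $1-\delta$,*
$$
\sup_{\|\eta\|=1}W(\mu_\eta,\bar\mu_\eta)\le\delta .
$$

We first treat Gaussian inputs, whose Fourier coefficients are independent, and then transfer the result to other laws. The next lemma deals with the dependence of the worst $\eta$ on the input. Exposing coordinates by decreasing size is an idea used in [3]. We combine it with Talagrand's transportation inequality [14]: if $Y$ has density $f$ with respect to $\mathcal N$ on $\mathbb R^k$, then its image $Y'\sim\mathcal N$ under the increasing triangular (Knothe–Rosenblatt) map satisfies
$$
\mathbb E\|Y-Y'\|^2\le2\,\mathbb E\ln f(Y). \tag{4}
$$

**Lemma 4.** *Let $G_1,\dots,G_n\in\mathbb C^{L\times m}$ be independent and standard Gaussian. Let $\mathcal A$ be a finite set of pairs $(\sigma,b)$, with $\sigma\ge0$ and $b$ a unit vector of $\mathbb C^m$. Let $(\sigma_j,b_j)\in\mathcal A$ be random, with arbitrary dependence on the matrices, and such that $\sum_j\sigma_j^2=1$. There are random vectors $H_j\in\mathbb C^L$ such that:*

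1. *$\mathbb E\sum_j\|\sigma_jG_jb_j-H_j\|^2\le2\ln(n^2|\mathcal A|)$;*
2. *$\sum_j\zeta_jH_j$ is standard Gaussian for all deterministic $\zeta_j$ of modulus one.*

**Proof.** Order the indices as $J_1,\dots,J_n$ so that $s_i=\sigma_{J_i}$ is nonincreasing. Put $S_i=(J_i,s_i,b_{J_i})$ and $Y_i=G_{J_i}b_{J_i}$, and reveal $S_1,Y_1,S_2,Y_2,\dots$ in this order.

For fixed distinct indices and fixed unit vectors, the corresponding vectors $G_jb$ are independent and standard Gaussian. Thus, for each possible value $\mathbf s$ and each Borel set $B$,
$$
\mathbb P\big((S_i)_{i\le k}=\mathbf s,\ (Y_i)_{i\le k}\in B\big)\le\mathcal N(B).
$$
So $(S_i,Y_i)_{i\le k}$ has density at most one with respect to the product of counting measure and $\mathcal N$.

Factor this density as $\prod_{i\le k}q_if_i$. Here $q_i$ is the conditional probability of $S_i$ and $f_i$ is the conditional density of $Y_i$, each given all earlier variables and evaluated at the realized values. Then $\sum_{i\le k}\ln(q_if_i)\le0$ almost surely, for every $k$. Since the $s_i^2$ are nonincreasing and sum to one, summation by parts gives
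$$
\sum_is_i^2\ln f_i\le\sum_is_i^2\ln\frac1{q_i}\le\ln\sum_i\frac1{q_i}.
$$
Each $S_i$ takes at most $n|\mathcal A|$ values, so $\mathbb E[1/q_i]\le n|\mathcal A|$. The negative part of $\ln f_i$ is integrable, because $x\ln x\ge-1/e$. Jensen's inequality now yields
$$
\sum_i\mathbb E[s_i^2\ln f_i]\le\ln(n^2|\mathcal A|). \tag{5}
$$

Let $\mathcal F_i$ be generated by the variables revealed before $Y_i$, including $S_i$. Apply (4) conditionally on $\mathcal F_i$. The triangular map is built from conditional distribution functions, so it is jointly measurable. We obtain $Y_i'$, determined by $\mathcal F_i$ and $Y_i$, which is standard Gaussian given $\mathcal F_i$. Set $H_{J_i}=s_iY_i'$. Since $s_i$ is $\mathcal F_i$-measurable, (4) and (5) prove the first claim.

For the second, identify $\mathbb C^L$ with $\mathbb R^{2L}$ and fix $\xi$ in this space. Each factor of
$$
\prod_{i=1}^n\exp\big(\mathrm is_i\langle\xi,\zeta_{J_i}Y_i'\rangle+s_i^2\|\xi\|^2/2\big)
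$$
has conditional mean one given $\mathcal F_i$, so the product has mean one. As $\sum_is_i^2=1$, the characteristic function of $\sum_j\zeta_jH_j$ is $e^{-\|\xi\|^2/2}$. ∎

**Proposition 5.** *Let the input be white Gaussian, let $0<\delta\le1/2$, and let $N\ge C\delta^{-2}n\big(m\ln(1/\delta)+\ln n\big)$. Then*
$$
\mathbb E\sup_{\|\eta\|=1}W(\mu_\eta,\mathcal N)\le C\delta,\qquad \mathbb E\|X\|^2\le CN .
$$

**Proof.** Extend the input to all times and put $L=\lceil N/(2n)\rceil$. Fix a parity $\iota\in\{0,1\}$ and set $\tau_l=(2l-3+\iota)n$ for $1\le l\le L$. The input segments $(u_{\tau_l+s})_{1\le s\le2n}$ are disjoint. For the two parities together, the times $\tau_l+s$ with $n<s\le2n$ run exactly through $1,\dots,2nL$.

Let $\omega_j=\pi(2j-1)/(2n)$ for $1\le j\le n$. The functions $n^{-1/2}\cos\omega_js$ and $n^{-1/2}\sin\omega_js$ form an orthonormal basis on any $2n$ consecutive integers. Therefore
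$$
u_{\tau_l+s}^\top=n^{-1/2}\operatorname{Re}\sum_je^{\mathrm i\omega_js}G_j(l,\cdot),
$$
with matrices $G_j$ as in Lemma 4. Also, for any vectors $Q_j\in\mathbb C^L$,
$$
\sum_{s=1}^{2n}\Big\|\operatorname{Re}\sum_je^{\mathrm i\omega_js}Q_j\Big\|^2=n\sum_j\|Q_j\|^2. \tag{6}
$$

Write $\eta_k\in\mathbb R^m$ for the part of $\eta$ at lag $k$, and put $a_j=n^{-1/2}\sum_ke^{-\mathrm i\omega_jk}\eta_k$. Then $\sum_j\|a_j\|^2=\|\eta\|^2$, and
$$
(x_{\tau_l+s}^\top\eta)_{l\le L}=\operatorname{Re}\sum_je^{\mathrm i\omega_js}G_ja_j\qquad(n<s\le2n). \tag{7}
$$
The standard tail bound for the norm of a Gaussian matrix gives
$$
\mathbb E\max_j\|G_j\|^2\le C(L+m+\ln n)\le CL .
$$
Together with (6) and (7), this proves $\mathbb E\|X\|^2\le CN$.

Now choose a unit vector $\eta$, as a measurable function of the input, that attains the supremum up to $\delta$. Let $M=\lceil n/\delta^2\rceil$. Round each $\|a_j\|^2$ up or down to a multiple $\sigma_j^2$ of $1/M$, keeping the sum equal to one. Round the direction of $a_j$ to a point $b_j$ of a $\delta$-net of the unit sphere of $\mathbb C^m$. Then
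$$
\sum_j\|a_j-\sigma_jb_j\|^2\le4\delta^2,\qquad|\mathcal A|\le(M+1)(3/\delta)^{2m}.
$$
Lemma 4 gives vectors $H_j$ with
$$
\mathbb E\sum_j\|G_ja_j-H_j\|^2\le8\delta^2\,\mathbb E\max_j\|G_j\|^2+4\ln(n^2|\mathcal A|)\le C\delta^2L .
$$

Define $z_t$ by replacing $G_ja_j$ with $H_j$ in (7), for both parities, and let $\mu'$ be the empirical law of $z_1,\dots,z_N$. By (6),
$$
\mathbb EW(\mu_\eta,\mu')\le\mathbb E\frac1N\sum_{t\le N}|x_t^\top\eta-z_t|\le C\delta .
$$
By the second claim of Lemma 4, the $z_t$ in each residue class modulo $2n$ are independent with law $\mathcal N$. So $\mu'$ is a mixture, with fixed weights, of empirical laws of at least $L-1$ independent Gaussian variables. By convexity of $W$,
$$
\mathbb EW(\mu',\mathcal N)\le(L-1)^{-1/2}\int_{\mathbb R}\sqrt{\Phi(1-\Phi)}\le C\delta .
$$
The triangle inequality completes the proof. ∎

For a non-Gaussian input the Fourier coefficients are dependent, and Lemma 4 does not apply. We instead represent the input as a conditional mean of a Gaussian one, and then deconvolve.

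**Proof of Theorem 3.** The Gaussian case follows from Proposition 5 and Markov's inequality. Assume $|U|\le B$. All limits below are taken as $N/(n(m+\ln n))\to\infty$, and are uniform in $m$ and $n$.

*Step 1: coupling.* Draw a sign with conditional mean $U/B$ given $U$, and multiply it by the modulus of an independent standard Gaussian variable. The result $g$ has law $\mathcal N$, its modulus is independent of $U$, and
$$
\mathbb E[g\mid U]=\kappa U,\qquad\kappa=\sqrt{2/\pi}\,/B .
$$
Using conditional quantiles, realize this joint law as $U=\phi(g,g')$, with $\phi$ bounded and $g'$ an independent standard Gaussian variable.

Generate every entry of the input in this way. This defines a white Gaussian input with $2m$ channels, whose regressors we denote by $\tilde x_t$. The $k$th coordinate of $x_t$ is $x_{t,k}=\phi(g_{t,k},g'_{t,k})$. Since $\kappa X$ is the conditional mean of a Gaussian regressor matrix, Jensen's inequality and Proposition 5 give
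$$
\mathbb E\|X\|^2\le C_UN. \tag{8}
$$
The same argument bounds the regressor matrix $X'$ of the bounded centered input whose entries are $U^2-\mathbb EU^2$.

For a stationary sequence $F_t$, write $\mathcal D[F]=\frac1N\sum_tF_t-\mathbb EF_1$. By Proposition 5, for each fixed $R'$,
$$
\mathbb E\sup_{\|\xi\|\le R'}\big|\mathcal D[e^{\mathrm i\tilde x_t^\top\xi}]\big|\to0. \tag{9}
$$
We will prove the same statement for $x_t$. Fix $R\ge1$ and $s\in(0,1)$. For $\|\eta\|\le R$, with scalar coordinates $\eta_k$, put $T=\{k:|\eta_k|>s\}$ and
$$
F_t^\eta=\exp\Big(\mathrm i\sum_{k\in T}\eta_kx_{t,k}+\frac{\mathrm i}\kappa\sum_{k\notin T}\eta_kg_{t,k}\Big).
$$

*Step 2: large coordinates.* We claim that
$$
\mathbb E\sup_{\|\eta\|\le R}|\mathcal D[F^\eta]|\to0. \tag{10}
$$
Fix $\delta'>0$. Finite combinations of complex exponentials are dense in $L^1$ of the Gaussian law on $\mathbb R^2$. Choose a real-valued combination $P$ with $\mathbb E|\phi-P|\le\delta'$.

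Since $\sum_{k\in T}|\eta_k|\le R^2/s$, replacing $\phi$ by $P$ in $F^\eta$ changes $\mathcal D[F^\eta]$ by at most
$$
\frac{R^2}s\Big(\delta'+\max_{k\le d}\frac1N\sum_t|\phi-P|(g_{t,k},g'_{t,k})\Big).
$$
For each $k$, the summands are independent and bounded. By Hoeffding's inequality, the maximum has mean at most $\delta'+C_{P,U}\sqrt{\ln(2d)/N}=\delta'+o(1)$.

Next, truncate the power series of $\exp\big(\mathrm i\sum_{k\in T}\eta_kP(g_{t,k},g'_{t,k})\big)$ with uniform error $\delta'$. The resulting approximation of $F_t^\eta$ is a combination of exponentials $e^{\mathrm i\tilde x_t^\top\xi}$. The norms $\|\xi\|$ and the sum of the moduli of the coefficients are bounded in terms of $P,R,s,\kappa,\delta'$ only. So (9) applies to it, and the upper limit in (10) is at most $2(R^2/s+1)\delta'$. As $\delta'$ is arbitrary, (10) follows.

*Step 3: small coordinates.* Let $V(U)=\kappa^{-2}-U^2\ge0$. Comparing Taylor expansions gives, for $|a|\le1$,
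$$
\big|\mathbb E[e^{\mathrm iag/\kappa}\mid U]-e^{\mathrm iaU-a^2V(U)/2}\big|\le C_U|a|^3 .
$$
Both terms have modulus at most one. Given the input $u$, the variables $g_{t,k}$, $k\le d$, are independent. Taking the product over $k\notin T$ therefore yields
$$
\big|\mathbb E[F_t^\eta\mid u]-\omega_\eta e^{\mathrm ix_t^\top\eta}\big|\le C_UsR^2+\frac12\Big|\sum_{k\notin T}\eta_k^2(x_{t,k}^2-\mathbb EU^2)\Big|,
$$
where
$$
\omega_\eta=\exp\Big(-\frac{\mathbb EV(U)}2\sum_{k\notin T}\eta_k^2\Big)\ge e^{-R^2/(2\kappa^2)} .
$$
The vector $(\eta_k^2)_{k\notin T}$ has norm at most $sR$. So the last error term has time average at most $sR\|X'\|/\sqrt N$, and mean at most $C_UsR$. By (8) for $X'$ and the conditional Jensen inequality,
$$
\mathbb E\sup_{\|\eta\|\le R}\big|\mathcal D[e^{\mathrm ix_t^\top\eta}]\big|\le e^{R^2/(2\kappa^2)}\Big(\mathbb E\sup_{\|\eta\|\le R}|\mathcal D[F^\eta]|+C_UsR^2\Big). \tag{11}
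$$
Use (10) and then let $s\to0$. The left side of (11) thus tends to zero for every $R$.

*Step 4: conclusion.* By (8), there is $M=M_{U,\delta}$ such that, with probability at least $1-\delta/2$, all $\mu_\eta$ and $\bar\mu_\eta$ with $\|\eta\|=1$ have second moment at most $M$. The laws with this property form a $W$-compact set, and a law is determined by its characteristic function. Hence there is $R$ such that two of them are within distance $\delta$ whenever their characteristic functions differ by at most $1/R$ on $[-R,R]$. Apply Markov's inequality to (11) with this $R$. ∎

## 4. Robustness and experiment length

### 4.1 Main results

Let $p_U=\max_a\mathbb P(U=a)$.

**Theorem 6.** *Let the input be white, and assume that $\Delta=1-p_U-2\beta>0$. There is $K=K(U,\beta,p)$ with the following property. For $\delta\in(0,1)$ and $N\ge C_{U,\beta,\delta}\,n(m+\ln n)$, with probability at least $1-\delta$ the MCE with $\gamma=\Delta/(4\varepsilon^p)$ is nonempty and each of its elements satisfies*
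$$
\|\theta^\star-\theta^o\|\le K\varepsilon .
$$
*This holds simultaneously for all $\theta^o$, all $\varepsilon>0$ and all $(\beta,\varepsilon)$-admissible noises.*

**Proof.** Let $\|\eta\|=1$ and $0<\tau<1$. If $\|\eta\|_\infty\le\sqrt\tau$, the Berry–Esseen theorem gives $\bar\mu_\eta([-2\tau,2\tau])\le C_U\sqrt\tau$. Otherwise, condition on all input entries except one whose coefficient exceeds $\sqrt\tau$ in modulus. This gives the bound $\sup_a\mathbb P(|U-a|\le2\sqrt\tau)$, which tends to $p_U$ as $\tau\to0$. So there is $\tau=\tau(U,\beta)$ such that
$$
\bar\mu_\eta([-2\tau,2\tau])\le p_U+\Delta/8
$$
for all unit vectors, in all dimensions.

Apply Theorem 3 with parameter $\min(\delta,\tau\Delta/8)$. Test against the trapezoidal function that equals $1$ on $[-\tau,\tau]$ and vanishes outside $[-2\tau,2\tau]$. On the resulting event,
$$
\mu_\eta([-\tau,\tau])\le p_U+\Delta/4\qquad\text{for all unit }\eta. \tag{12}
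$$

At the true parameter,
$$
\widehat V(\theta^o)\ge(1-\beta)e^{-\Delta/4}\ge1-\beta-\Delta/4 .
$$
Take
$$
K=\frac1\tau\Big(1+\Big(\frac4\Delta\ln\frac4\Delta\Big)^{1/p}\Big)
$$
and suppose $\|\theta-\theta^o\|\ge K\varepsilon$. Discard the outliers and the indices counted in (12) for the direction of $\theta-\theta^o$. Every remaining residual has modulus at least $(K\tau-1)\varepsilon$, so its kernel value is at most $\Delta/4$. Hence
$$
\widehat V(\theta)\le\beta+p_U+\Delta/2=1-\beta-\Delta/2<\widehat V(\theta^o).
$$
The continuous function $\widehat V$ therefore attains its maximum, and does so only within distance $K\varepsilon$ of $\theta^o$. ∎

We can now solve the problem of Section 2.

**Theorem 7.** *For every $\beta\in(0,1/2)$ there are constants $K_\beta$ and $C_\beta$ such that, for all $K\ge K_\beta$ and all $m,n\ge1$,*
$$
\max\big\{mn,\ c(\beta/K)^9\,n\ln n\big\}\ \le\ N^\star\ \le\ C_\beta\,n(m+\ln n).
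$$
*The lower bound holds for every $K>0$.*

**Proof.** For the upper bound, apply Theorem 6 with $U$ uniform on $[-1,1]$, $p=2$ and $\delta=1/2$. Every realization is power-limited, and some realization is robust.

For the lower bound, robustness requires $X^\top$ to be injective, so $N\ge mn$. For $n\ge2$, Theorem 1 with $c_t=1$ and the power limit give a unit vector $\eta$ with
$$
\|X^\top\eta\|_1\le sN,\qquad s=C\big(N/(n\ln n)\big)^{1/9}.
$$
Put $\theta=(\beta\varepsilon/s)\eta$. Then $\|X^\top\theta\|_1\le\beta\varepsilon N$, so $|x_t^\top\theta|>\varepsilon$ for at most $\beta N$ indices. The output $y=0$ is thus generated, with admissible noise, by both $\theta$ and $-\theta$. Any estimate is at distance at least $\|\theta\|$ from one of them. Hence $K\ge\beta/s$, which is the claim. ∎

### 4.2 Gaussian inputs

At large orders, the richness measure of [1] is governed by the ratio $N/(n\ln n)$.

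**Corollary 8.** *Let $m=1$, fix $a>0$, and let $n\to\infty$.*

1. *If $N/(n\ln n)\to0$, then $\rho_{a/\sqrt n}(X)\to0$ for all inputs with nonzero regressors.*
2. *If $N/(n\ln n)\to\infty$ and the input is white Gaussian, then $\rho_{a/\sqrt n}(X)\to2\Phi(-a)$ in probability. No sequence of matrices with nonzero columns, structured or not, has a larger limit.*

**Proof.** The first claim is contained in Theorem 1. For the second, Theorem 3 shows that the distribution functions of the $\mu_\eta$ converge uniformly to $\Phi$, uniformly in $\eta$, in probability. Moreover
$$
\mathbb E\frac1N\sum_t\big|\|x_t\|^2/n-1\big|\le\sqrt{2/n},
$$
so $\|x_t\|/\sqrt n$ is close to one outside a vanishing fraction of indices. This gives the limit. For an arbitrary matrix, averaging over a uniformly random unit vector $\eta$ gives $\rho_{a/\sqrt n}(X)\le\mathbb P(\sqrt n|\eta_1|\ge a)\to2\Phi(-a)$. ∎

Computing the MCE is a nonconvex problem. For smaller outlier fractions, the optimal order of length is also reached by linear programming. The threshold $\beta_1$ below is the one known for unstructured regressors [5, 7].

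**Corollary 9.** *Let $a=\sqrt{2\ln2}$ and $\beta<\beta_1=2\Phi(-a)\approx0.239$. For a white Gaussian input and $N\ge C_{\beta,\delta}\,n(m+\ln n)$, with probability at least $1-\delta$ every minimizer $\hat\theta$ of $\|y-X^\top\theta\|_1$ satisfies*
$$
\|\hat\theta-\theta^o\|\le\frac{2\varepsilon}{a(\beta_1-\beta)}
$$
*for all $\theta^o$, all $\varepsilon\ge0$ and all admissible noises.*

**Proof.** The function $f(z)=|z|-2(|z|-a)_+$ is $1$-Lipschitz and has Gaussian mean $2a\beta_1$. By Theorem 3, for every unit $\eta$ and every set $I$ of at most $\beta N$ indices,
$$
\frac1N\Big(\sum_{t\notin I}|x_t^\top\eta|-\sum_{t\in I}|x_t^\top\eta|\Big)\ge\int f\,d\mu_\eta-2a\beta\ge a(\beta_1-\beta).
$$
Take $I$ to be the set of outliers. Optimality of $\hat\theta$ and the triangle inequality show that the left side, evaluated at $\hat\theta-\theta^o$, is at most $2\varepsilon$. The claim follows by homogeneity. ∎

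### 4.3 Binary inputs

Let $m=1$ and $n\ge2$. For independent random signs $p_U=1/2$, so Theorem 6 covers every $\beta<1/4$ at length $O(n\ln n)$.

No input with values $\pm1$ tolerates $\lceil N/4\rceil$ outliers. Indeed, one of the signals $u_t+u_{t-1}$ and $u_t-u_{t-1}$ is nonzero at no more than $N/2$ instants. Splitting these instants into two sets of outliers makes arbitrarily distant systems indistinguishable.

The usual deterministic substitute for random signs behaves much worse. A maximal-length sequence of period $P=2^k-1$ is, up to shift and sign, $u_t=(-1)^{\operatorname{Tr}(\vartheta^t)}$. Here $\vartheta$ is a primitive element of $\mathbb F_{2^k}$ and $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

**Proposition 10.** *Let $0<\beta<1/2$. If $P+1<n^{1+\beta/2}/3$, then a maximal-length input of period $P$ is not $(\beta,K)$-robust for any $K$ and any $N$. The worst-case error is infinite even when $\varepsilon=0$.*

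**Proof.** If $P<n$, then $X$ is rank deficient. Otherwise, $\Omega=\{\vartheta^{-l}:0\le l<n\}$ has density $n/(P+1)$ in the additive group of the field. Let $r=\lceil\log_2(1/\beta)\rceil$, so that $2^r<2/\beta$. The hypothesis implies $n^{2^r}>3^r(P+1)^{2^r-1}$, so Lemma 2 gives a cube in $\Omega$.

For $\zeta\in\{\pm1\}^r$, let $\eta$ have entry $\zeta^\epsilon$ at the lag $l$ with $\vartheta^{-l}=j(\epsilon)$, and zero elsewhere. Then
$$
|x_t^\top\eta|=\prod_{i=1}^r\big(1+\zeta_i(-1)^{\operatorname{Tr}(j_i\vartheta^t)}\big).
$$
For each $t$, this is nonzero for exactly one $\zeta$. So some $\zeta$ gives at most $2^{-r}N\le\beta N$ nonzero outputs. All multiples of the corresponding $\eta$ are consistent with $y=0$. ∎

### 4.4 A remark on feedback and stochastic noise

The lower bound of Theorem 7 also holds when a power-limited input is computed from past outputs by a deterministic rule. It suffices to apply the proof to the input that the rule produces when all outputs are zero.

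Nor does the bound rely on the dense noise being adversarial. Fix an input and let the $e_t$ be independent and uniform on $[-\varepsilon,\varepsilon)$, as in the experiments of [1]. Take $\theta$ from the proof of Theorem 7, and let $e_t'$ be the reduction of $e_t-x_t^\top\theta$ modulo $2\varepsilon$ to that interval. The $e'_t$ are again independent and uniform, and
$$
e_t=x_t^\top\theta+e_t'+f_t,\qquad\mathbb P(f_t\ne0)\le|x_t^\top\theta|/(2\varepsilon).
$$
The expected number of nonzero $f_t$ is at most $\beta N/2$. By Hoeffding's inequality, their number exceeds $\beta N$ with probability at most $e^{-\beta^2N/2}$. Outside this event the systems $0$ and $\theta$ produce the same data, although $\|\theta\|\ge c\beta\varepsilon(n\ln n/N)^{1/9}$.

## 5. Conclusion

Identifying an FIR system under both bounded noise and a fixed fraction of outliers requires an experiment of length $\Theta(n(m+\ln n))$. No input design removes the logarithm, and white noise combined with the MCE attains this length.

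The results concern orders of growth. The exponent $1/9$ in Theorem 1 is not claimed to be sharp, and the constants for non-Gaussian inputs are not explicit. The best noise amplification at length $O(n)$ remains open, as does the explicit construction of a robust input of length $O(n\ln n)$.
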